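# Smoothness of the sigmoid and the number of hidden units in Bayes decision theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Funahashi (1998) showed that three-layer neural networks with $2n$ hidden units approximate, with arbitrary accuracy, the a posteriori probability of any two-category $n$-dimensional Gaussian classification problem. His proof requires a twice continuously differentiable sigmoid. We determine how far this smoothness can be lowered, for networks with unrestricted weights. First, suppose that the sigmoid has Hölder smoothness of every order below two. We prove that the least number of hidden units sufficient for all such problems is then exactly $n+1$, although the sigmoid may be nowhere twice differentiable. Second, for every $\alpha\in(1,2)$ and every integer $\kappa\ge2$, we construct a sigmoid of class $C^\alpha$ for which this number is exactly $\kappa n$ in every dimension $n$, and another for which no finite number suffices. The latter lower bounds hold for each problem in which the difference of the covariance matrices is definite.

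*Keywords:* Three-layer neural network; Bayes discriminant function; A posteriori probability; Number of hidden units; Hölder continuity; Lower bound

## 1. Introduction

Three-layer networks approximate continuous functions for every continuous sigmoid, if the number of hidden units may grow with the accuracy (Funahashi, 1989). Two-category Gaussian classification is special in that a fixed number can suffice. Funahashi (1998) obtained the number $2n$ by approximating $u^2$ with two units, following Toda et al. (1991); see also Kreinovich (1991). For smooth sigmoids, Ito and Srinivasan (2005) reduced the number to $n$ with direct input–output connections, which one further unit can replace.

These constructions use a second-order Taylor expansion of the sigmoid. So do later fixed-size networks for squares and products, such as those of Lin et al. (2017) and Kidger and Lyons (2020). On the other hand, Theorem 2 of Funahashi (1998) is worded for any continuous sigmoid, and does not repeat the $C^2$ hypothesis of the proposition from which it is deduced. This raises two problems:

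1. How much smoothness guarantees that a fixed number of hidden units suffices?
2. If some fixed number suffices, must $2n$ suffice? Is $2n$ ever the exact number in all dimensions?

We show that smoothness of every order $\alpha<2$ guarantees the optimal number $n+1$. The value $n+1$ is not new for smooth sigmoids; the point is that no Taylor expansion is needed. We then show that no single order $\alpha<2$ guarantees anything. Each of

$$2n,\ 3n,\ 4n,\ \ldots,\ \infty$$

is the exact number for some sigmoid of class $C^\alpha$. Thus Funahashi's count is optimal for some sigmoids, and his Theorem 2 is false if it is read without a smoothness hypothesis.

Several ideas are borrowed. Placing prescribed functions on successive intervals of a sigmoid is a device of Maiorov and Pinkus (1999), who used it to make small networks powerful. Here we must also exclude every unintended cancellation among those functions. Our search for a scale of slow growth resembles the microset method of Furstenberg (2008). The bound $n+1$ uses a monotone direction, much as in lower bounds for narrow networks (cf. Johnson, 2019). The case of no finite number rests on the familiar fact that an affine piece cannot follow a parabola (cf. Yarotsky, 2017).

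## 2. Three-layer networks and a posteriori probabilities

A *sigmoid* is a continuous, strictly increasing function $\phi$ with $\phi(R)=(0,1)$. We write $\sigma(t)=1/(1+e^{-t})$. An *$m$-unit sum* is a function

$$N(x)=c_0+\sum_{i=1}^m c_i\,\phi(w_i\cdot x+\theta_i),\qquad x\in R^n,$$

with arbitrary real weights. A network with $m$ hidden units and a logistic output unit computes $\sigma(N(x))$.

Let the categories $\omega_1,\omega_2$ have positive a priori probabilities and Gaussian densities with covariance matrices $\Sigma_1,\Sigma_2$. Let $p(x)$ be the density of the input. Then $p(\omega_1|x)=\sigma(g(x))$, where the Bayes discriminant function is

$$g(x)=\log\frac{p(x|\omega_1)p(\omega_1)}{p(x|\omega_2)p(\omega_2)}=x^tAx+(\text{an affine function}),\qquad A=\tfrac12(\Sigma_2^{-1}-\Sigma_1^{-1}).$$

The matrix $A$ is nonsingular, or definite, exactly when $\Sigma_1-\Sigma_2$ is.

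With teacher signals 1 and 0 and infinitely many samples, the mean-squared error differs by a constant from

$$e^2(N)=\int_{R^n}[\sigma(N(x))-p(\omega_1|x)]^2p(x)\,dx \tag{1}$$

(Ruck et al., 1990). As in Funahashi (1998), convergence in $L^2(p)$ is called convergence *in the statistical sense*, and learning is *ideal* if the mean-squared error tends to its infimum.

Every sigmoid $\psi$ is a homeomorphism of $R$ onto $(0,1)$, and $p$ is positive. Hence $\psi(N_\nu)\to\psi(g)$ in the statistical sense if and only if $N_\nu\to g$ in Lebesgue measure on every ball. We call the latter convergence *in measure*.

Let $m_\phi(g)$ be the least $m$ for which $g$ is a limit in measure of $m$-unit sums, with $m_\phi(g)=\infty$ if there is none. Then

$$\inf e^2(N)=0\ \text{ over all $m$-unit sums}\quad\Longleftrightarrow\quad m\ge m_\phi(g). \tag{2}$$

The same number governs the approximation of $\phi(\lambda g)$, $\lambda>0$, by $\phi(N)$, which is the setting of Funahashi's Theorem 2. We denote by $H_\phi(n)$ the supremum of $m_\phi(g)$ over all two-category $n$-dimensional Gaussian problems.

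## 3. Smoothness of sigmoid functions

For $1<\alpha<2$, we say that $\phi$ is of *class $C^\alpha$* if $\phi'$ exists and is Hölder continuous on $R$ with exponent $\alpha-1$. In that case the second difference

$$\Delta_h^2\phi(t)=\phi(t+h)-2\phi(t)+\phi(t-h)$$

is $O(h^\alpha)$, uniformly in $t$. Our positive result needs only a local, averaged form of this estimate. For an interval $J$, put $J_h=\{t:[t-h,t+h]\subset J\}$.

**Condition (S).** There are a bounded open interval $J$ on which $\phi$ is not affine, and an exponent $1<q<\infty$, such that for every $\alpha<2$,

$$\|\Delta_h^2\phi\|_{L^q(J_h)}=O(h^\alpha)\qquad(h\to0).$$

A sigmoid is bounded and nonconstant, so it fails to be affine on some interval. It therefore satisfies (S) if it is $C^2$, or of class $C^\alpha$ for every $\alpha\in(1,2)$. An example is the sigmoid whose derivative is proportional to

$$e^{-t^2}\Big(3+\sum_{j\ge0}2^{-j}\cos(2^j\pi t)\Big).$$

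This derivative is Hölder continuous with every exponent below one, and is nowhere differentiable (Hardy, 1916).

## 4. Approximation of the Bayes discriminant function with sigmoids of limited smoothness

### 4.1. Relationship between smoothness and the number of hidden units

In the three propositions, $g$ is a polynomial of degree at most two on $R^n$, with quadratic part $x^tAx$ and $A$ symmetric.

**Proposition 1.** *If the sigmoid $\phi$ satisfies (S), then $g$ can be approximated with arbitrary accuracy, uniformly on any compact set, by $(n+1)$-unit sums.*

**Proposition 2.** *If $A$ is nonsingular, then $m_\phi(g)\ge n+1$ for every sigmoid $\phi$.*

Together they give the following theorem.

**Theorem 1.** *If the sigmoid $\phi$ satisfies (S), then $H_\phi(n)=n+1$ for every $n\ge1$. Exactly $n+1$ units are needed in each problem with $\Sigma_1-\Sigma_2$ nonsingular.*

Any fixed loss in the order of smoothness changes the situation.

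**Proposition 3.** *Let $1<\alpha<2$ and $\kappa\in\{2,3,\ldots\}\cup\{\infty\}$. There is a sigmoid $\phi$ of class $C^\alpha$ with the following properties for every $n\ge1$.*

*(a) If $\kappa<\infty$, every $g$ can be approximated with arbitrary accuracy, uniformly on any compact set, by $\kappa n$-unit sums.*

*(b) If $A$ is definite, then $m_\phi(g)\ge\kappa n$.*

**Theorem 2.** *For every $1<\alpha<2$ and $\kappa\in\{2,3,\ldots\}\cup\{\infty\}$, there is a sigmoid $\phi$ of class $C^\alpha$ such that $H_\phi(n)=\kappa n$ for every $n\ge1$. Moreover, $m_\phi(g)=\kappa n$ in each problem with $\Sigma_1-\Sigma_2$ definite.*

Thus "every $\alpha<2$" in (S) cannot be replaced by any one $\alpha<2$. Nor can $q=1$ be allowed. Indeed, the sigmoids constructed below have derivatives of locally bounded variation, so their second differences are $O(h^2)$ locally in $L^1$.

Combining Theorems 1 and 2 with (1) and (2), we obtain the main theorem.

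**Theorem 3. (Main Theorem)** *Let a network with $m$ hidden units of output function $\phi$ and one logistic output unit learn a two-category $n$-dimensional Gaussian problem from infinitely many samples.*

1. *If $\phi$ satisfies (S) and $m\ge n+1$, then under ideal learning the output tends to $p(\omega_1|x)$ in the statistical sense. If $m\le n$ and $\Sigma_1-\Sigma_2$ is nonsingular, this fails for every sigmoid.*
2. *For every $1<\alpha<2$ and $\kappa\in\{2,3,\ldots\}\cup\{\infty\}$, there is a sigmoid of class $C^\alpha$, independent of $n$ and of the problem, with the following property. If $m\ge\kappa n$, ideal learning yields $p(\omega_1|x)$ in the limit. If $m<\kappa n$ and $\Sigma_1-\Sigma_2$ is definite, the error (1) has a positive lower bound over all weights.*

The rest of this section proves the propositions.

### 4.2. Proofs of Propositions 1 and 2

The following lemma takes the place of Taylor's formula. The point $\theta$ is allowed to depend on the accuracy.

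**Lemma 1.** *Let $\phi$ satisfy (S). For every $\epsilon>0$ there are real numbers $\theta,h,a,b,c$ such that*

$$|c\,\phi(\theta+hu)+au+b-u^2|<\epsilon\qquad(|u|\le1).$$

**Proof.** For $j\ge0$ put

$$h_j=2^{-j},\qquad D_j=h_j^{-2}\Delta^2_{h_j}\phi,\qquad T_j=\int_{J_{h_j}}|D_j(t)|^q\,dt.$$

By (S), $2^{-\eta j}T_j\to0$ for every $\eta>0$. Some $T_j$ is positive, since otherwise repeated bisection and continuity would show that $\phi$ is affine on $J$. Given $\eta>0$, we may therefore choose $j$ to maximize $2^{-\eta j}T_j$. Then

$$T_j>0,\qquad T_{j+r}\le2^{\eta r}T_j\quad(r\ge0). \tag{3}$$

Summing second differences gives the identity

$$D_j(t)=\sum_{|k|<2^r}\pi_{r,k}D_{j+r}(t+kh_{j+r}),\qquad \pi_{r,k}=\frac{2^r-|k|}{4^r}.$$

The weights $\pi_{r,k}$ are at least $4^{-r}$ and have sum one. Put

$$F_r(t)=\sum_{|k|<2^r}\pi_{r,k}|D_{j+r}(t+kh_{j+r})|^q .$$

Jensen's inequality gives $F_r\ge|D_j|^q$. If $t\in J_{h_j}$, all the points $t+kh_{j+r}$ lie in $J_{h_{j+r}}$, so the integral of $F_r$ over $J_{h_j}$ is at most $T_{j+r}$.

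Fix $\beta$ with $4^{1-q}<\beta<1$, and take $\eta$ so small that $\beta2^\eta<1$. By (3),

$$\int_{J_{h_j}}\sum_{r\ge0}\beta^r\big(F_r-|D_j|^q\big)\,dt\le\delta\,T_j,\qquad \delta=\sum_{r\ge0}\beta^r(2^{\eta r}-1).$$

Note that $\delta\to0$ as $\eta\to0$. The integrand is nonnegative, so there is a point $\theta$ with $D_j(\theta)\ne0$ at which it is at most $\delta|D_j(\theta)|^q$. The ratios $d_{r,k}=D_{j+r}(\theta+kh_{j+r})/D_j(\theta)$ then satisfy

$$\sum_k\pi_{r,k}d_{r,k}=1,\qquad \sum_k\pi_{r,k}|d_{r,k}|^q\le1+\delta\beta^{-r}\qquad(r\ge0). \tag{4}$$

The convex function $|d|^q-1-q(d-1)$ is nonnegative and vanishes only at $d=1$. By (4), its value at $d_{r,k}$ is at most $\delta(4/\beta)^r$. Hence $d_{r,k}\to1$ as $\eta\to0$, for each fixed $r$ and $k$. When $\delta\le1$, (4) also gives

$$|d_{r,k}|\le2^{1/q}(4/\beta)^{r/q}. \tag{5}$$

Now put

$$f(u)=\frac{2\phi(\theta+h_ju)}{h_j^2D_j(\theta)}+au+b-u^2,$$

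with $a,b$ chosen so that $f(\pm1)=0$. The second difference of $f$ with step $2^{-r}$ at $k2^{-r}$ equals $2\cdot4^{-r}(d_{r,k}-1)$.

Start from the zero interpolant at $\pm1$ and bisect repeatedly. The piecewise linear interpolants converge uniformly to $f$. At a new midpoint, the interpolant changes in absolute value by half of the corresponding second difference. Therefore

$$\max_{|u|\le1}|f(u)|\le\sum_{r\ge0}4^{-r}\max_k|d_{r,k}-1| .$$

Since $(4/\beta)^{1/q}<4$, (5) and dominated convergence show that the right side tends to zero with $\eta$. *q.e.d.*

**Proof of Proposition 1.** By a small perturbation of $g$ we may assume that $A$ is nonsingular. Then $g(x)=(x-x_0)^tA(x-x_0)+\text{const}$.

Choose signs $c_1,\ldots,c_n$ so that $C=\mathrm{diag}(c_1,\ldots,c_n)$ has the signature of $A$, and put $z=(c_1,\ldots,c_n)^t$. For large $c_{n+1}$, the matrix $C+zz^t/c_{n+1}$ also has this signature. By Sylvester's law of inertia,

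$$A=V^t(C+zz^t/c_{n+1})V$$

for some matrix $V$. Let $w_1,\ldots,w_n$ be the rows of $V$, and put $w_{n+1}=-V^tz/c_{n+1}$. Then

$$\sum_{i=1}^{n+1}c_iw_i=0,\qquad \sum_{i=1}^{n+1}c_iw_iw_i^t=A.$$

Choose $\rho$ so large that the functions $u_i=w_i\cdot(x-x_0)/\rho$ lie in $[-1,1]$ on the given compact set. We have $g=\rho^2\sum c_iu_i^2+\text{const}$. Replace each $u_i^2$ by the approximation of Lemma 1. The linear terms cancel exactly, because $\sum c_iu_i=0$, and an $(n+1)$-unit sum remains. *q.e.d.*

**Proof of Proposition 2.** For any $n$-unit sum $N$ there is a unit vector $v$ with $c_iw_i\cdot v\ge0$ for all $i$. If the vectors $c_iw_i$ form a basis, solve $c_iw_i\cdot v=1$ and normalize. Otherwise take $v$ orthogonal to all of them. Since $\phi$ increases, $N(x+v)\ge N(x)$ for all $x$.

Suppose that such sums $N_\nu$ tend to $g$ in measure. Along a subsequence the corresponding vectors converge to a unit vector $v$, and

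$$g(x+v)-g(x)=2x^tAv+\text{const}\ge0$$

almost everywhere. This forces $Av=0$, a contradiction. *q.e.d.*

### 4.3. Construction of the sigmoid and proof of Proposition 3(a)

We store polygonal approximations of a parabola in the tail of the sigmoid. Each is hidden under $\kappa-1$ much larger functions. Separate copies of these functions are also stored, so that $\kappa$ units can recover the parabola by subtraction.

*Profiles.* A *profile of length $L$*, where $L$ is a positive integer, is a continuous, strictly increasing function on $[0,L]$ which is affine between consecutive integers.

First let $\kappa<\infty$. Put $K_l=\exp(l!)$. Let $\Psi$ be the continuous function on $[0,\infty)$ with $\Psi(0)=0$ and slope $K_l$ on $[l,l+1]$. Then

$$\Psi(l)=o(K_l)\qquad(l\to\infty). \tag{6}$$

For $b\ge1$ and $1\le j<\kappa$, choose integers $d_{b,j}\ge2b$ such that all the closed intervals $[d_{b,j},d_{b,j}+2b]$ are pairwise disjoint. Let $S_b$ be the piecewise linear interpolant of $(t-b)^2$ at $0,1,\ldots,2b$. On $[0,2b]$ define

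$$f_{b,j}(t)=\Psi(t+d_{b,j})\quad(j<\kappa),\qquad f_{b,\kappa}(t)=S_b(t)+\sum_{j<\kappa}\Psi(t+d_{b,j}). \tag{7}$$

The slopes of $S_b$ have absolute value below $2b$, and $K_l>2b$ for $l\ge2b$. So all these functions are profiles. List them as $f_0,f_1,\ldots$, with lengths $L_0,L_1,\ldots$.

For $\kappa=\infty$, take instead $f_k(t)=t$ and $L_k=1$ for all $k$.

*Placing the profiles.* We call $[2^k,2^{k+1}]$ the $k$th *window*. Given amplitudes $\mu_k>0$, define an odd continuous function $\phi_0$ by $\phi_0(t)=t$ on $[0,1]$ and

$$\phi_0\big(2^k(1+t/L_k)\big)=\phi_0(2^k)+\mu_k\big(f_k(t)-f_k(0)\big),\qquad0\le t\le L_k.$$

Its derivative is a positive step function, whose jumps $J_z$ occur at the *nodes* $z=\pm2^k(1+l/L_k)$, $0\le l\le L_k$.

Give such a node the radius $\rho_z=2^k/(4L_k^2)$, taking the smaller value if it belongs to two windows. The intervals $[z-\rho_z,z+\rho_z]$ are disjoint. In the coordinate $t$ of the $k$th profile, their radii are at most $1/(4L_k)$.

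*Rounding the corners.* Take the symmetric Cantor set in $[-1,1]$ with two pieces of ratio $2^{-1/(\alpha-1)}<1/2$. Let $\Gamma$ be its Cantor function, extended by 0 on the left and 1 on the right. It is Hölder continuous with exponent $\alpha-1$, is locally constant off the Cantor set, and satisfies $\Gamma(-u)=1-\Gamma(u)$.

In $\phi_0'$, replace the jump at each node $z$ by $J_z\Gamma((t-z)/\rho_z)$. Let $\phi_1$ be the primitive of the result with $\phi_1(0)=0$. Then $\phi_1$ is odd and $\phi_1'>0$. By the symmetry of $\Gamma$, we have $\phi_1=\phi_0$ outside the rounding intervals.

The radii do not depend on the amplitudes, and each window has finitely many nodes. We can therefore choose the $\mu_k$ so small that $\phi_0$ is bounded and

$$\sum_z|J_z|\,\rho_z^{1-\alpha}<\infty .$$

Then $\phi_1'$ is Hölder continuous on $R$ with exponent $\alpha-1$. Consequently

$$\phi=\frac12+\frac{\phi_1}{2\sup\phi_1}$$

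is a sigmoid of class $C^\alpha$, and $\phi(-t)=1-\phi(t)$.

Define the rounded profile by

$$\tilde f_k(t)=f_k(0)+\mu_k^{-1}\big[\phi_1(2^k(1+t/L_k))-\phi_0(2^k)\big],\qquad 0\le t\le L_k .$$

It is a one-unit sum, and it equals $f_k$ except within distance $1/(4L_k)$ of an integer.

**Lemma 2.** *If $\kappa<\infty$, then $u^2$ is a uniform limit on $[-1,1]$ of $\kappa$-unit sums.*

**Proof.** The interior corners of $f_{b,1},\ldots,f_{b,\kappa}$ are rounded with the same radius $1/(8b)$, and rounding is linear in the jumps of the slope. On $[1/2,2b-1/2]$, the function

$$\tilde f_{b,\kappa}-\sum_{j<\kappa}\tilde f_{b,j}$$

is therefore $S_b$ with its corners rounded. The jumps of $S_b'$ equal 2, so rounding changes $S_b$ by at most $1/2$. Also $|S_b(t)-(t-b)^2|\le1/4$. Substituting $t=b+bu/2$ and multiplying by $4/b^2$, we approximate $u^2$ within $4/b^2$. *q.e.d.*

If $A$ is nonsingular, $g$ is a constant plus a linear combination of $n$ squares of affine functions. Lemma 2, after rescaling, proves Proposition 3(a) in this case. The singular case follows by perturbation.

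### 4.4. Proof of Proposition 3(b)

We consider sequences indexed by $\nu\to\infty$ and usually suppress the index. A *negligible set* is a sequence of sets whose measures tend to zero. We write $\{t\}$ for the fractional part of $t$.

We use one elementary fact repeatedly. If $\tau$ is affine on a fixed interval $I$ and $|\tau'|\to\infty$, then $(s,\{\tau(s)\})$ becomes uniformly distributed on $I\times[0,1]$ when $s$ is uniform on $I$. This follows by dividing $I$ into periods of $\{\tau\}$.

The next lemma says that a parabola can be recovered only when $\kappa$ units are aligned.

**Lemma 3.** *Let $\kappa<\infty$. Fix $m\ge0$ and a compact interval $I$ of positive length. Consider a sequence of functions*

$$Y(s)=P(s)+\sum_{i=1}^m c_i\,f_{b_i,j_i}(t_i(s)),\qquad s\in I,$$

*with the following properties.*

*(i) $P$ is a quadratic polynomial whose leading coefficient is bounded away from zero.*

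*(ii) Each $t_i:I\to[0,2b_i]$ is affine, and $|t_i'|\to\infty$.*

*(iii) Along no subsequence are there $\kappa$ indices whose functions $t_i$ differ pairwise by $o(1)$ uniformly on $I$.*

*Then $Y$ does not tend to zero in measure.*

**Proof.** Suppose that $Y\to0$ in measure. We may pass to subsequences and to fixed subintervals of $I$, since this preserves all the assumptions. We may thus suppose that each $j_i$ is constant, and that each equality $b_i=b_{i'}$ holds either always or never. By (ii), $b_i\to\infty$.

*Step 1: grouping the large terms.* Expand $Y$ by (7). It consists of $P$, terms $c_iS_{b_i}(t_i)$, and terms $c\Psi(\tau)$ with $\tau=t_i+d_{b_i,j}$. We may assume that the difference of any two arguments $\tau$ either converges or has coefficient norm tending to infinity.

Put two $\Psi$-terms in the same *group* if the difference of their arguments tends to zero. In each group $G$, select one argument $\tau_G$ and put

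$$l_G=\lfloor\tau_G\rfloor,\qquad a_G=\sum_Gc,\qquad y_G(s)=\sum_Gc\,(\tau(s)-\tau_G(s)).$$

Let $M_G$ be the Euclidean norm of the triple formed by $a_G$ and the two coefficients of $y_G$. Define the *size* of $G$ by

$$W_G(s)=M_GK_{l_G(s)} .$$

Note that $l_G\to\infty$ uniformly on $I$.

Off a negligible set, all arguments in $G$ have the same integer part. There, every function $F$ which is affine between consecutive integers satisfies

$$\sum_Gc\,F(\tau)=a_GF(\tau_G)+y_GF'(\tau_G). \tag{8}$$

By (6), the sum $U_G$ of the terms in $G$ is therefore

$$U_G=K_{l_G}\big(a_G\{\tau_G\}+y_G+o(M_G)\big).$$

We may assume that $M_G$ is either always zero or always positive. In the latter case we may assume that $(a_G,y_G)/M_G$ converges to some $(a,y)\ne0$. The function $au+y(s)$ vanishes only on a null subset of $I\times[0,1]$. Uniform distribution now gives the following property.

> (∗) Off a negligible set, $U_G=O(W_G)$. For each $\epsilon>0$ there is $\eta>0$ such that, for all large $\nu$, $|U_G|\ge\eta W_G$ outside a set of measure at most $\epsilon$.

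Introduce one more index, $G=0$, with $U_0=P$ and $W_0$ the coefficient norm of $P$. Property (∗) holds for this index by the same normalization argument. By (i), $W_0$ is bounded away from zero.

*Step 2: the terms $S_b$ are masked.* Collect the terms $c_iS_{b_i}(t_i)$ into *bundles*, according to the relation $b_i=b_{i'}$ and $t_i-t_{i'}\to0$. Consider the bundle of an index $i$, and write $b=b_i$.

By (iii), there is $j<\kappa$ such that no index $i'$ satisfies both $(b_{i'},j_{i'})=(b,j)$ and $t_{i'}-t_i\to0$. Let $G$ be the group containing $c_i\Psi(t_i+d_{b,j})$.

The intervals $[d_{b,j},d_{b,j}+2b]$ are at distance at least one from one another. For large $\nu$, every term of $G$ therefore comes from $f_{b,j}$ or $f_{b,\kappa}$, and the first possibility has been excluded. So $G$ consists of exactly one term from each member of the bundle, with the same coefficient.

Apply (8) to $F(\tau)=S_b(\tau-d_{b,j})$. Off a negligible set, the sum of the bundle is $O(b^2M_G)$. This is $o(W_G)$, because $l_G\ge2b$.

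Groups with $M_G=0$, and any bundles assigned to them, vanish off a negligible set and can be discarded. Off a negligible set we obtain

$$Y=\sum_G\big(U_G+o(W_G)\big), \tag{9}$$

where the sum includes $G=0$.

*Step 3: comparison of sizes.* Say that $G$ *dominates* $G'$ if $W_{G'}/W_G\to0$ in measure on $I$. Call two indices *comparable* if one dominates the other. We claim that, after shrinking $I$, any two distinct indices are either comparable or are groups satisfying

$$\gamma\le|\tau_G-\tau_{G'}|\le1-\gamma\quad\text{on }I \tag{10}$$

for a fixed $\gamma>0$.

For two distinct groups, $\tau_G-\tau_{G'}$ either has a nonzero affine limit or has coefficient norm tending to infinity. On a suitable subinterval we therefore have either (10) or, after exchanging the groups if necessary,

$$\tau_G\ge\tau_{G'}+1-o(1).$$

In the latter case $l_{G'}\le l_G-1$ off a negligible set. There,

$$\log(W_G/W_{G'})-C_\nu\in\Lambda_{l_G(s)},\qquad \Lambda_l=[\,l!-(l-1)!,\ l!\,], \tag{11}$$

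where $C_\nu$ does not depend on $s$. Relation (11) also holds when $G$ is any group and $G'=0$.

The gap between $\Lambda_l$ and $\Lambda_{l+1}$ has length $(l-1)\,l!$. Among the values taken by $l_G$, choose $l^*$ for which $\Lambda_{l^*}$ is nearest to $-C_\nu$. Off a negligible set, $W_G/W_{G'}$ then tends uniformly to infinity where $l_G>l^*$, and to zero where $l_G<l^*$.

The function $l_G$ is monotone and equals $l^*$ on an interval of length $o(1)$. Along a subsequence, one of these two alternatives therefore holds on a fixed outer third of $I$. On that third, $G$ and $G'$ are comparable. Treating the finitely many pairs in turn proves the claim.

*Step 4: one term is not cancelled.* Domination is a strict partial order on a finite set. Every index is thus maximal or is dominated by a maximal one.

If 0 is maximal, it dominates every group, since it is comparable with each. In this case put $G_*=0$ and $X=I$.

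Otherwise the maximal indices are groups which satisfy (10) pairwise. Their arguments have a fixed order on $I$, which we may take to be independent of $\nu$. Let $M$ be the largest $M_G$ among them, and assume that their ratios $M_G/M$ converge. Among the maximal groups with a positive limit, let $G_*$ have the largest argument. Put

$$X=\{s\in I:\{\tau_{G_*}(s)\}<\gamma\}.$$

The measure of $X$ tends to $\gamma|I|$. For another maximal group $G$ and $s\in X$, (10) leaves two cases.

- If $\tau_G<\tau_{G_*}$, then $l_G\le l_{G_*}-1$ and $M_G=O(M_{G_*})$.
- If $\tau_G>\tau_{G_*}$, then $l_G=l_{G_*}$ and $M_G=o(M_{G_*})$.

In both cases $W_G=o(W_{G_*})$ on $X$.

For either choice of $G_*$, all other sizes are therefore $o(W_{G_*})$ on $X$, off a negligible set. In particular, $W_{G_*}\ge W_0$ there. By (∗) and (9), there is $\eta>0$ such that

$$|Y|\ge\tfrac12\eta W_{G_*}\ge\tfrac12\eta W_0$$

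on sets whose measures are bounded away from zero. This contradicts $Y\to0$. *q.e.d.*

To apply the lemma we need one more notion. A set $Z\subset R$ is *$\eta$-porous* if every bounded interval $I$ contains an open interval of length $\eta|I|$ disjoint from $Z$. This property is invariant under invertible affine maps. A union of $r$ such sets is $\eta^r$-porous. Both the Cantor set of Section 4.3 and the set $\{\pm2^k:k\ge0\}$ are $\eta$-porous for some $\eta>0$.

**Proof of Proposition 3(b).** Suppose that $A$ is definite, that $m<\kappa n$, and that $m$-unit sums $N$ tend to $g$ in measure. We pass to subsequences freely.

*Step 1: each unit uses one profile.* Consider a ball and the affine argument of one unit. By porosity, the ball contains a ball of $\eta$ times its radius on which the argument stays in one window, in the negative of one window, or in $[-1,1]$. To see this, apply porosity along the diameter parallel to the weight vector.

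Do this for the $m$ units in turn, starting from the unit ball. The final balls have radius $\eta^m$, and we may assume that their centres converge. They then eventually contain a fixed ball $B$. Using $\phi(-t)=1-\phi(t)$ and changing the coefficients, we can write

$$N(x)=c_0+\sum_{i=1}^mc_i\tilde f_{k_i}(t_i(x))\qquad(x\in B),$$

with affine functions $t_i:B\to[0,L_{k_i}]$. For a unit whose argument stays in $[-1,1]$, we understand $\tilde f_{k_i}=\phi_1$ and $t_i:B\to[-1,1]$.

*Step 2: choice of a direction.* We may assume that each $|\nabla t_i-\nabla t_{i'}|$ is either bounded or tends to infinity. Boundedness is an equivalence relation on the units. Call a class *large* if it has at least $\kappa$ members.

There are fewer than $n$ large classes. Choose a unit vector $v=v_\nu$ orthogonal to $\nabla t_i$ for one representative of each. Then $\nabla t_i\cdot v$ is bounded for every unit in a large class.

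*Step 3: choice of a segment.* Let $B$ have radius $2\rho$, and let $B'$ be the concentric ball of radius $\rho$. We have

$$\int_{B'}\int_0^\rho\min\{1,|N-g|(x+sv)\}\,ds\,dx\le\rho\int_B\min\{1,|N-g|\}\,dx\to0 .$$

Hence the inner integral is $o(1)$ for $x$ off a negligible set. If $i$ and $i'$ belong to different classes, the set $\{x\in B':|t_i(x)-t_{i'}(x)|\le1\}$ is also negligible.

Choose $x=x_\nu$ outside all these sets, and regard every function as a function of $s$ on the segment $x+sv$, $0\le s\le\rho$. Then $N-g\to0$ in measure on $[0,\rho]$. Also, for units in different classes,

$$|t_i(0)-t_{i'}(0)|>1. \tag{12}$$

*Step 4: reduction to Lemma 3.* We may assume that each unit is either *slow*, meaning that $t_i'$ is bounded, or *fast*, meaning that $|t_i'|\to\infty$.

The argument of a slow unit meets a bounded number of rounding intervals. The unit is therefore locally affine in $s$ outside a bounded number of affine copies of the Cantor set. By porosity, all slow units are affine on a common interval whose length is bounded below. Along a subsequence, they are all affine on a fixed compact interval $I$ of positive length.

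For a fast unit we have $L_{k_i}\to\infty$. Hence $\tilde f_{k_i}(t_i)=f_{k_i}(t_i)$ off a negligible set. It follows that

$$P(s)+\sum_{i\ \mathrm{fast}}c_if_{k_i}(t_i(s))\to0\quad\text{in measure on }I,$$

where $P$ is the sum of $c_0$, the slow units and $-g$. This is a quadratic polynomial with leading coefficient $-v^tAv$, which is bounded away from zero because $A$ is definite.

If $\kappa=\infty$, all profiles have length one and there are no fast units. Then $P\to0$ in measure, which is impossible.

Let $\kappa<\infty$. If $t_i-t_{i'}\to0$ on $I$ along a subsequence, the same holds at $s=0$, since the difference is affine. By (12), the two units belong to the same class. By Step 2, the class of a fast unit has fewer than $\kappa$ members. The fast units therefore satisfy condition (iii), and Lemma 3 gives a contradiction. *q.e.d.*

## 5. Summary

We have counted the hidden units needed to approximate the a posteriori probability of two $n$-dimensional Gaussian categories, with arbitrary accuracy and unrestricted weights.

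1. Under Condition (S), and in particular for a sigmoid of class $C^\alpha$ for every $\alpha\in(1,2)$, $n+1$ units suffice. They are necessary when $\Sigma_1-\Sigma_2$ is nonsingular.
2. For each fixed $\alpha\in(1,2)$ and each integer $\kappa\ge2$, there is a sigmoid of class $C^\alpha$ for which $\kappa n$ units suffice and are necessary when $\Sigma_1-\Sigma_2$ is definite. For another sigmoid of this class, no finite number suffices in those problems.

We do not know whether $H_\phi(n)/n$ can tend to a finite limit which is not an integer.
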